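\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\COP{\mathrm{COP}}
\newcommand\SPN{\mathrm{SPN}}
\newcommand\MK{\mathcal K}
\newcommand\MQ{\mathcal Q}
\newcommand\MS{\mathcal S}
\newcommand\MC{\mathcal C}
\newcommand\MM{\mathcal M}
\newcommand\bX{\mathbf X}
\newcommand\one{\mathbf 1}
\newcommand\poly{\mathrm{poly}}
\newcommand\conv{\operatorname{conv}}
\newcommand\ep{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{ex}[thm]{Example}

\title[Sum-of-squares bounds without boundedness or strict feasibility]{Sum-of-squares bounds for copositive programs without boundedness or strict feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

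\begin{abstract}
Copositive programs are commonly bounded using the sum-of-squares (SOS) hierarchies of Parrilo, de Klerk \& Pasechnik, and Pe\~na, Vera \& Zuluaga. Palomba, Slot, Vargas \& Mastrolilli (2025) proved that a fixed level can be approximated in polynomial time if it has an optimal solution of moderate size and a well-conditioned strictly feasible point. We show that, for programs with a fixed number of variables and matrices of any order, neither assumption is needed to obtain a bound of the same quality. A number between the true optimum and the SOS bound can always be computed in polynomial time, with no additive error. In particular, the SOS bound is computed exactly whenever it is tight. This applies to the chromatic number and to mixed-binary quadratic programs. It holds even though two variables suffice to force doubly-exponential solutions in the relaxation. For any number of variables, we prove the earlier theorem under a weaker hypothesis and uniformly in the level.
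\end{abstract}

\maketitle

\section{Introduction}

Let $\MS^n$ be the space of real symmetric matrices of order $n\ge2$. The \emph{copositive cone} is
\[
\COP_n=\{M\in\MS^n: x^TMx\ge0 \text{ for all } x\in\R^n_+\}.
\]
It contains the cone $\SPN_n$ of sums of a positive semidefinite and an entrywise nonnegative matrix. Its dual $\COP_n^*$, the \emph{completely positive cone}, is generated by the matrices $xx^T$ with $x\ge0$. Rational data $A_1,\dots,A_m,C\in\MS^n$ and $b\in\Q^m$ define the \emph{copositive program}
\begin{equation}\label{CP}\tag{CP}
p^*=\inf\{b^Ty: M(y)\in\COP_n\},\qquad M(y)=\sum_{i=1}^m y_iA_i-C .
\end{equation}
We allow $p^*=\pm\infty$. Such programs are NP-hard already for $m=1$, where they express the stability number of a graph~\cite{dKP02}. With $m=2$ they express the chromatic number~\cite{GL08}.

One therefore replaces $\COP_n$ by a smaller cone defined through sums of squares. The result is a semidefinite program (SDP) whose value is an upper bound on $p^*$. This SDP need not be strictly feasible, and its good solutions may be too large to write down. The standard guarantees for solving SDPs then fail. The goal of this paper is to obtain a bound that is at least as good as the SOS bound, in polynomial time, in these situations too.

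\subsection{Sum-of-squares relaxations}

Fix a level $r\ge0$, and put $e(x)=x_1+\dots+x_n$ and $f_M=e(x)^r\,x^TMx$. The cone $\MK_n^{(r)}$ of~\cite{Par00,dKP02} consists of the matrices $M$ for which $f_M(x_1^2,\dots,x_n^2)$ is a sum of squares. By~\cite{ZVP06}, this is equivalent to $f_M$ being a sum of terms
\begin{equation}\label{eq:gen}
x^\beta s(x)^2,\qquad s \text{ homogeneous},\quad |\beta|+2\deg s=r+2 .
\end{equation}
The cone $\MQ_n^{(r)}$ of~\cite{PVZ07} allows only terms with $\deg s\le1$. Thus $\SPN_n\subseteq\MQ_n^{(r)}\subseteq\MK_n^{(r)}\subseteq\COP_n$. Throughout, $\MC$ denotes either $\MK_n^{(r)}$ or $\MQ_n^{(r)}$. The relaxation of \eqref{CP} and its dual are
\begin{align}
p_\MC&=\inf\{b^Ty:M(y)\in\MC\}\ \ge\ p^*,\label{P}\tag{P}\\
&\phantom{={}}\sup\{\ip CX: \ip{A_i}X=b_i\ (i\le m),\ X\in\MC^*\}.\label{D}\tag{D}
\end{align}
We measure running times in terms of the bit size $\tau$ of \eqref{CP} and the number
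\[
N=\binom{n+r+1}{r+2}
\]
of coefficients of $f_M$. It is polynomial in $n$ for fixed $r$, and polynomial in $r$ for fixed $n$. We write $J$ for the all-ones matrix.

Our starting point is the main theorem of Palomba, Slot, Vargas \& Mastrolilli.

\begin{thm}[{\cite[Thm.~1.3]{PSVM25}}]\label{thm:old}
Let $r$ be fixed and $\tau\le\poly(n)$. Assume:
\begin{itemize}
\item[(PBOS)] \eqref{P} has an optimal solution of norm at most $2^{\poly(n)}$;
\item[(intSPN)] $M(\bar y)=P+P'$ with $\lambda_{\min}(P)\ge2^{-\poly(n)}$ and $P'$ entrywise nonnegative, for some rational $\bar y,P,P'$ of bit size $\poly(n)$.
\end{itemize}
Then $p_\MC$ can be approximated to within $\ep$ in time $\poly(n,\log(1/\ep))$.
\end{thm}

\subsection{Our contributions}

Our main result dispenses with both assumptions, and with the additive error, when the number of variables is fixed.

\begin{thm}\label{thm:main}
Fix $m$. Given any program \eqref{CP} with $m$ variables and any level $r$, one can compute in time $\poly(N,\tau)$ a value $v$, either a real algebraic number or $\pm\infty$, such that
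\[
p^*\le v\le p_\MC .
\]
In particular, if the relaxation is tight, then $p_\MC=p^*$ is computed exactly.
\end{thm}

The programs may be infeasible or unbounded, their infima need not be attained, and they may have duality gaps. When the relaxation is not tight, $v$ may be strictly smaller than $p_\MC$. The algorithm then returns a better valid bound and does not evaluate $p_\MC$ itself. It does not return a feasible point, and the degree of the polynomial depends on $m$.

\subsubsection*{The chromatic number and mixed-binary programs}
Every application in~\cite{PSVM25} has $m\le2$. This includes the chromatic number, for which (PBOS) is left open there. The copositive bound for a mixed-binary quadratic program also reduces to $m=2$. See Section~\ref{sec:app}.

\subsubsection*{Programs with many variables}
For arbitrary $m$, we approximate $p_\MC$ itself under a hypothesis that requires neither strict feasibility nor attainment.

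\begin{thm}\label{thm:value}
Let \eqref{CP}, a level $r$, an integer $R\ge1$ and $\ep\in(0,1)$ be given. Suppose there are feasible solutions $y$ of \eqref{P} and $X$ of \eqref{D} with
\begin{equation}\label{eq:pair}
\|y\|_\infty\le R,\qquad \ip JX\le R,\qquad b^Ty-\ip CX\le\ep/2 .
\end{equation}
Then $p_\MC$ can be approximated to within $\ep$ in time $\poly(N,\tau,\log R,\log(1/\ep))$. The hypotheses of Theorem~\ref{thm:old} imply \eqref{eq:pair} with $R=2^{\poly(n)}$.
\end{thm}

So Theorem~\ref{thm:value} contains Theorem~\ref{thm:old} and extends it to growing $r$. Our third result lies between the first two. It leaves a fixed number of variables unbounded, and asks for strict feasibility only in $\COP_n$.

\begin{thm}\label{thm:mixed}
Fix $d$. Let \eqref{CP}, $r$, $R$ and $\ep$ be given as above, and let $p_{\MC,R}$ be the value of \eqref{P} under the extra constraints $|y_i|\le R$ for $i>d$. Suppose that $|p_{\MC,R}|\le R$, and that $M(\bar y)-J/R\in\COP_n$ for some $\bar y\in[-R,R]^m$. Then a number $v$ with $p^*\le v\le p_{\MC,R}+\ep$ can be computed in time $\poly(N,\tau,\log R,\log(1/\ep))$.
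\end{thm}

\subsubsection*{Sharpness of the results}
Section~\ref{sec:ex} contains three examples.
\begin{itemize}
\item In Example~\ref{ex:two}, $m=2$ and (intSPN) holds, yet all near-optimal solutions of \eqref{P} are doubly exponential. So fixing $m$ does not restore (PBOS).
\item Example~\ref{ex:many} shows that a polynomial bound independent of $m$ in Theorem~\ref{thm:main} would put strict semidefinite feasibility in~$\mathsf P$, even under (intSPN).
\item Example~\ref{ex:weak} satisfies \eqref{eq:pair} and violates both (PBOS) and (intSPN).
\end{itemize}

\subsection{Technical overview}

The cone $\MC$ is accessible to numerical methods, but its sections can involve enormous numbers. The cone $\COP_n$ is the opposite. Testing membership is hard, but it is described by (exponentially many) polynomials of degree at most $n$, so its sections of fixed dimension involve only short algebraic numbers. We compute with $\MC$ and take all precision estimates from $\COP_n$.

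The main tool is Theorem~\ref{thm:solve}. If a fixed number of linear equations has a completely positive solution, it finds an \emph{exact} solution in $\MC^*$. The ellipsoid method does this once we know a number field over which a short solution exists. However, the field is unknown, and there are exponentially many candidates. We show that an unsuccessful search yields a hyperplane that nearly supports the image of the completely positive matrices. Lattice reduction rounds it to an exact supporting hyperplane (Lemma~\ref{lem:round}), although we cannot optimize over the set it supports. We then extend the field and pass to the exposed face.

To handle duality gaps, we show that infeasibility of a copositive system can be proved one dimension at a time, using only values of the quadratic forms and their first derivatives at common zeros (Lemma~\ref{lem:flat}). Each step is a completely positive system with boundedly many equations. Its solutions in $\MC^*$ still give valid deductions about $\MC$ (Lemma~\ref{lem:first}). This leads to a test that, for any threshold $t$, correctly asserts $p^*<t$ or $p_\MC\ge t$.

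\subsection{Related work}

O'Donnell~\cite{OD17} and Raghavendra \& Weitz~\cite{RW17} showed that SOS proofs can require doubly-exponential coefficients. Conditions excluding this appear in~\cite{RW17,GPS23,BMV25}, and for copositive programs in~\cite{PSVM25}, the closest earlier work. G\"artner, Magron \& Vallentin~\cite{GMV26} solve weak membership for the SOS cone in time polynomial in the size of the coefficient vector, without fixing the degree. Theorem~\ref{thm:value} is in the same spirit, and its proof is a short penalty argument. Theorem~\ref{thm:main} differs from these results in that it applies when no short SOS certificate exists. Its conclusion parallels \emph{weak automatizability} in proof complexity~\cite{AB04}.

Porkolab \& Khachiyan~\cite{PK97} decide semidefinite feasibility in polynomial time for a fixed number of variables or constraints. This does not apply to \eqref{P}, whose SDP formulation has a growing number of both even when $m=1$.

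We build on several known ideas. Lemma~\ref{lem:short} is an application of the theory of Gr\"otschel, Lov\'asz \& Schrijver~\cite{GLS88}. Lemma~\ref{lem:round} is a multivariate version of the recovery of algebraic numbers by Kannan, Lenstra \& Lov\'asz~\cite{KLL88}. Short minimizers of quadratic programs go back to Vavasis~\cite{Vav90}. Section~\ref{sec:main} is a form of facial reduction~\cite{BW81}, and Example~\ref{ex:two} adapts the knapsack construction of~\cite{RW17}.

\section{Preliminaries}

\subsection{Notations}\label{sec:not}

We write $\one$ for the all-ones vector and $\ip XY=\mathrm{Tr}(XY)$. Put $k=r+2$, so that $N\ge\max(n,k)$. Let $\MM$ be the cone of linear functionals $L$ on forms of degree $k$ that are nonnegative on all terms \eqref{eq:gen} allowed for $\MC$. In the coordinates $L(x^\alpha)$, it is a spectrahedron in $\R^N$. It is defined by at most $kN$ positive semidefinite blocks $(L(x^{\beta+\gamma+\gamma'}))_{\gamma,\gamma'}$, each of order at most $N$.

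Let $X_L=(L(e^rx_ix_j))_{i,j}$, so that $\ip M{X_L}=L(f_M)$. For $L\in\MM$, the matrix $X_L$ is entrywise nonnegative, and
\begin{equation}\label{eq:mass}
0\le L(x^\alpha)\le L(e^k)=\ip J{X_L}\qquad(|\alpha|=k).
\end{equation}
The cone generated by the allowed terms \eqref{eq:gen} is closed, because it is a linear image of a product of semidefinite cones in which no nonzero element maps to zero. By \eqref{eq:mass}, the cone of all $X_L$ has a compact base. It follows that
\[
\MC^*=\{X_L:L\in\MM\}\qquad\text{and}\qquad J\in\operatorname{int}\MC .
\]
For nonzero $x\ge0$ we have
\begin{equation}\label{eq:lift}
xx^T=X_L,\qquad\text{where } L(f)=f(x)/e(x)^r \text{ and } L\in\MM.
\end{equation}

\subsection{Bit size}

A real number field $F=\Q(\theta)$ is given by the minimal polynomial of $\theta$ and an isolating interval. Its elements are rational polynomials in $\theta$, and the \emph{size} of an object over $F$ includes the description of $F$. Arithmetic, sign tests and linear algebra over $F$ take polynomial time. So do adjoining a real root of a polynomial over $F$ and forming the compositum of two such fields; see~\cite{Len92,BPR06}. Each extension increases sizes polynomially, and we only ever nest a bounded number of them.

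The symbol $\poly$ denotes a polynomial that depends only on the quantities declared fixed. These polynomials are built into our algorithms.

\subsection{The ellipsoid method}

We use the method in two forms.

\begin{lemma}\label{lem:cut}
Let $R,H\ge1$ and $\delta\in(0,1]$ be rational. Consider an oracle that, given a rational $u\in[-2R,2R]^D$, either \emph{stops} or returns an affine function $g$ over a real number field with $g(u)\le-\delta$ and $\|\nabla g\|_1\le H$. In oracle-polynomial time, one can make the oracle stop, or collect answers such that at each point of $[-R,R]^D$ at least one of them is negative. The number and size of the queries are polynomial in $D$ and the sizes of $R,H,\delta$.
\end{lemma}
\begin{proof}
A constant answer finishes the task. Otherwise, run the central-cut method \cite[Thm.~3.2.1]{GLS88} on $[-2R,2R]^D$, keeping at a query $u$ the half-space $\{g\ge g(u)\}$. That theorem permits the normal vector to be rounded. Continue until the volume is below $(\delta/H)^D$. If all answers were nonnegative at some $u^*\in[-R,R]^D$, they would be at least $-\delta/2$ on the cube of side $\delta/H$ centered at $u^*$. This cube would survive all cuts, a contradiction.
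\end{proof}

\begin{lemma}\label{lem:short}
Let $Z\subseteq\R^D$ be given by a linear matrix inequality over $F$. In time polynomial in its size and in $\sigma$, one can find a point of $Z\cap F^D$, or correctly report that $Z\cap F^D$ has no point of size at most $\sigma$.
\end{lemma}
\begin{proof}
Expand each coordinate in the basis $1,\theta,\theta^2,\dots$ of $F$. This gives a linear map $\R^{D[F:\Q]}\to\R^D$. Let $Z'$ be the preimage of $Z$, and let $P\subseteq Z'$ be the convex hull of the rational points of $Z'$ of size at most $\sigma$. Then $P$ is a rational polytope, possibly empty, with vertices of size at most $\sigma$. By \cite[Lem.~6.2.4 and Thm.~6.4.1]{GLS88}, a strong separation oracle for such a polytope suffices to find a point in it, or to prove it empty, in oracle-polynomial time.

Run this algorithm. If a query $z$ lies in $Z'$, output its image and halt. Otherwise, symmetric Gaussian elimination over $F$ gives an affine function of polynomial size that is nonnegative on $Z'$ and negative at $z$. Its value at $z$ is at most $-2^{-\poly}$, and $P$ lies in a ball of radius $2^{\poly}$. Rounding its coefficients therefore gives a rational hyperplane strictly separating $z$ from $P$. So all answers given before halting are correct for $P$.
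\end{proof}

\subsection{Semialgebraic sets}

A set $W\subseteq\R^d$ has \emph{complexity} at most $\sigma$ if it is a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit sizes are at most $\sigma$. The number of polynomials is not restricted, and our algorithms never see such a description.

We use quantifier elimination in the following form \cite[Thm.~14.16]{BPR06}. If a prenex formula has a fixed total number of variables, and its polynomials obey the above bounds, then the set it defines has complexity $\poly(\sigma)$. This bound does not depend on the number of polynomials. Coefficients in $F$ are handled by one extra variable for $\theta$.

A boundary point of a subset of $\R$ of complexity at most $\sigma$ is a root of one of its nonzero defining polynomials. So it is zero, or its absolute value lies in $[2^{-\sigma-1},2^{\sigma+1}]$. In particular, compact sets of complexity at most $\sigma$ in fixed dimension lie in a ball of radius $2^{\poly(\sigma)}$.

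\begin{lemma}\label{lem:stable}
Fix $d$. For all $\sigma$ and $\eta=2^{-\ell}$ there is $\delta=2^{-\poly(\sigma,\ell)}$ with the following property. If $W\subseteq\R^d\times\R$ is compact of complexity at most $\sigma$, and $(u,t)\in W$ with $|t|\le\delta$, then $(u',0)\in W$ for some $u'$ with $\|u-u'\|<\eta$.
\end{lemma}
\begin{proof}
Consider the set of $t$ for which some $(u,t)\in W$ has no such $u'$. It is compact, does not contain $0$, and has complexity $\poly(\sigma,\ell)$. If it is nonempty, its element nearest to $0$ is a nonzero boundary point.
\end{proof}

\section{Exact solutions of relaxed completely positive systems}

In this section we prove our main tool. We begin by rounding a point into an unknown set.

\begin{lemma}\label{lem:round}
Fix $d$. There are a polynomial $\kappa_d$ and an algorithm with the following behavior. Given $\sigma$ and $u\in\Q^d$, it computes a list of real algebraic points in time $\poly(\sigma,\mathrm{size}(u))$. Every compact $W\subseteq\R^d$ of complexity at most $\sigma$ with $\operatorname{dist}(u,W)\le2^{-\kappa_d(\sigma)}$ contains a point of the list.
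\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Put $\eta=2^{-\kappa_d(\sigma)}$. We choose $\kappa_d$ at the end, and no bound $\poly(\sigma)$ below depends on this choice.

Place $u$ on the list. It remains to treat sets $W$ with $u\notin W$ and $\|u-u^*\|\le\eta$ for some $u^*\in W$. The steps below do not depend on $W$. If one of them does not behave as described, there is no such $W$, and the algorithm halts.

Some nonzero defining polynomial $f$ of $W$ has different signs at $u$ and $u^*$. Hence $|f(u)|\le|f(u)-f(u^*)|\le2^{\poly(\sigma)}\eta$. Consider the lattice of vectors
\[
\big(\text{coefficients of } g,\ \ g(u)/\eta\big),\qquad g\in\mathbb Z[u_1,\dots,u_d],\quad\deg g\le\sigma .
\]
Its rank is $\poly(\sigma)$, and $f$ gives a nonzero vector of length at most $2^{\poly(\sigma)}$. The LLL algorithm~\cite{LLL82} finds a nonzero vector that is shortest up to a factor $2^{\mathrm{rank}}$. We obtain a nonzero $g$ with coefficients of size $\poly(\sigma)$ and $|g(u)|\le2^{\poly(\sigma)}\eta$. Then also $|g(u^*)|\le2^{\poly(\sigma)}\eta$.

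Choose $a\in\{0,\dots,\sigma\}^{d-1}\times\{1\}$ at which the top-degree part of $g$ does not vanish. Let $\rho(z)=(z_i-a_iz_d)_{i<d}$ be the projection along $a$. Then $g$ has at most $\sigma$ zeros on each fiber of $\rho$. The set $W'=\rho(W\cap\{g=0\})$ is compact, of complexity at most $\sigma'=\poly(\sigma)$.

Apply Lemma~\ref{lem:stable} to $\{(z,g(z)):z\in W\}$ and the point $(u^*,g(u^*))$. It shows that, for a sufficiently large polynomial $\kappa_d$, the set $W'$ is nonempty and
\[
\operatorname{dist}(\rho(u),W')\le2^{-\kappa_{d-1}(\sigma')}.
\]
By induction, the list computed from $\sigma'$ and $\rho(u)$ meets $W'$. For each of its points, add the real zeros of $g$ in the corresponding fiber to our list. One of these lies in $W$.
\end{proof}

Call a subset of $\R^D$ \emph{$\sigma$-polyhedral} over $F$ if it is a nonempty finite union of polytopes whose vertices lie in $F^D$ and have size at most $\sigma$. In particular, $D\le\sigma$.

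\begin{lemma}\label{lem:quad}
Fix $d$. Let $\Pi$ be $\sigma$-polyhedral over $F$, and let $q=(q_1,\dots,q_d)$ be polynomials over $F$ of degree at most two and size at most $\sigma$.
\begin{enumerate}
\item The set of minimizers of $q_1$ on $\Pi$ is $\poly(\sigma)$-polyhedral over $F$.
\item The set $\{(u,t)\in\R^{d+1}:u^Tq+t\ge0\text{ on }\Pi\}$ has complexity $\poly(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $\Pi$ is a finite union of simplices with vertices of size at most $\sigma$. It suffices to treat one simplex. In its barycentric coordinates $\lambda$ we have $q_i=\lambda^TB_i\lambda$, with $B_i$ symmetric over $F$ and of size $\poly(\sigma)$.

(1) A minimizer with support $I$ lies in the polytope $\Lambda_I$ of points $\lambda$ of the simplex that vanish outside $I$ and for which the entries $(B_1\lambda)_i$, $i\in I$, are all equal. For $\lambda,\lambda'\in\Lambda_I$ we have $\lambda^TB_1\lambda=\lambda'^TB_1\lambda=\lambda'^TB_1\lambda'$. So the set of minimizers is a union of polytopes $\Lambda_I$. Their vertices have size $\poly(\sigma)$ by Cramer's rule.

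(2) The condition says that $\sum_iu_iB_i+tJ$ is copositive. A symmetric matrix fails to be copositive if and only if some principal submatrix has negative determinant and entrywise nonnegative adjugate~\cite{CHL70}. So copositivity is determined by the signs of the minors. These are polynomials in $(u,t)$ of degree and size $\poly(\sigma)$.
\end{proof}

\begin{thm}\label{thm:solve}
Fix $d$ and $p$. Let a level $r$ be given, together with $d$ linear equations over a real number field $F$ in the entries of $X_1,\dots,X_p\in\MS^n$. In time polynomial in $N$ and the size of the equations, one can find a solution in $(\MC^*)^p$ over a real number field containing $F$, or correctly report that there is no solution in $(\COP_n^*)^p$.
\end{thm}

Field extensions cannot be avoided. For instance, the matrices $\left(\begin{smallmatrix}1&a\\a&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2a&2\\2&a\end{smallmatrix}\right)$ both lie in $\MC^*=\COP_2^*$ exactly when $a=\sqrt2$.

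\begin{proof}
In this proof, $\poly$ is a polynomial in $N$ and the size of the current data.

\emph{Step 1: normalization.} Write the equations as $\pi(\bX)=a$, where $\bX=(X_1,\dots,X_p)$ and $\pi$ is linear. Let $\Delta$ be the simplex of vectors $x=(x^1,\dots,x^p)\in\R^{pn}_+$ whose coordinates sum to at most $1$. Put $\bX(x)=(x^i(x^i)^T)_{i\le p}$ and $K=\conv\pi(\bX(\Delta))$, so that $0\in K$. A completely positive solution exists if and only if $a\in RK$ for all large $R$. For $R\ge1$, the condition $a\in RK$ reads
\[
\forall(u,t):\quad \big[u^T\pi(\bX(x))+t\ge0\text{ for all }x\in\Delta\big]\ \Longrightarrow\ u^Ta+tR\ge0 .
\]
By Lemma~\ref{lem:quad}(2), it defines a set of complexity $\poly$. If this set is nonempty, it therefore contains an explicit number $R=2^{\poly}$. With this $R$, put
\[
h(\bX)=\pi(\bX)-a/R,\qquad q(x)=h(\bX(x)),
\]
and let $Z$ be the set of $\bX\in(\MC^*)^p$ with $\sum_i\ip J{X_i}\le1$. This convex set contains $\bX(\Delta)$, and its members have entries in $[0,1]$. It suffices to find $\bX\in Z$ with $h(\bX)=0$ whenever $0\in\conv q(\Delta)$.

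\emph{Step 2: the invariant.} Let $\Delta_j=\{x\in\Delta:q_1(x)=\dots=q_j(x)=0\}$. Call the pair $(h,j)$ \emph{valid} if
\[
0\in\conv q(\Delta)\qquad\text{and}\qquad q_i\ge0\text{ on }\Delta_{i-1}\text{ for }1\le i\le j .
\]
We describe a recursive procedure that takes a pair $(h,j)$, always runs in polynomial time, and only ever outputs zeros of $h$ in $Z$. We show by downward induction on $j$ that it finds one if $(h,j)$ is valid. The case $j=0$ proves the theorem.

Let $(h,j)$ be valid. Any convex combination of points $q(x)$ that equals $0$ uses only points $x\in\Delta_1$, hence only points of $\Delta_2$, and so on. So $\Delta_j\ne\emptyset$, and $\Delta_i$ is the set of minimizers of $q_i$ on $\Delta_{i-1}$ for $i\le j$. By Lemma~\ref{lem:quad}(1), $\Delta_j$ is $\poly$-polyhedral over the current field $F$.

We search for points of $Z$ by applying Lemma~\ref{lem:short} to tuples $(L_1,\dots,L_p)\in\MM^p$. By \eqref{eq:lift}, if $x\in\Delta$ has size $\poly$ over $F$, then $\bX(x)$ comes from such a tuple of size $\poly$. If $j=d$, then $\Delta_d$ contains such an $x$. So the search for $\bX\in Z$ with $h(\bX)=0$ succeeds.

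\emph{Step 3: the search.} Let $j<d$, and let $h'$ and $q'$ be the last $d-j$ components of $h$ and $q$. The sets
\[
W=\{(u,t):1\le\|u\|_\infty\le2,\ 0\le t\le1,\ u^Tq'+t\ge0\text{ on }\Delta_j\}
\]
and $W_0=\{u:(u,0)\in W\}$ are compact. By Lemma~\ref{lem:quad}(2), they have complexity at most $\sigma=\poly$. Take $\delta=2^{-\poly}$ from Lemma~\ref{lem:stable} for $\eta=2^{-\kappa_{d-j}(\sigma)}$.

Given a rational $u$ with $1\le\|u\|_\infty\le2$, we search for
\begin{equation}\label{eq:search}
\bX\in Z\quad\text{with}\quad h_1(\bX)=\dots=h_j(\bX)=0,\qquad u^Th'(\bX)\le-\delta .
\end{equation}
By Lemma~\ref{lem:quad}(1), the function $u^Tq'$ has a minimizer on $\Delta_j$ that lies over $F$ and has polynomial size. So, with a suitable polynomial size bound in Lemma~\ref{lem:short}, the search can fail only if $(u,\delta)\in W$.

For each coordinate $l$ and each sign, fix $u_l=\pm1$ and apply Lemma~\ref{lem:cut}, with radius $1$, to the other $d-j-1$ coordinates. The oracle performs the search \eqref{eq:search}. It stops if the search fails, and otherwise returns the function $u\mapsto u^Th'(\bX)$. As $Z$ is bounded, we may take $H=2^{\poly}$. There are two outcomes.

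\emph{Step 4: the oracle never stops.} Then for every $u$ with $\|u\|_\infty=1$, one of the points $\bX$ found has $u^Th'(\bX)<0$. By the separation theorem, $0$ is a convex combination of the vectors $h'(\bX)$. We find such a combination by trying all affinely independent subsets, which have at most $d+1$ elements. The same combination of the points $\bX$ is a zero of $h$ in $Z$.

\emph{Step 5: the oracle stops at $u$.} Then $(u,\delta)\in W$, so $\operatorname{dist}(u,W_0)\le\eta$. Lemma~\ref{lem:round} gives a list that meets $W_0$. For each nonzero $u'$ on the list, extend $F$ by its coordinates. Apply to $h'$ an invertible linear map whose first row is $u'$, and call the procedure on the resulting pair $(h,j+1)$. This change preserves the zeros of $h$ and the condition $0\in\conv q(\Delta)$. If $u'\in W_0$, the new $q_{j+1}=u'^Tq'$ is nonnegative on $\Delta_j$. So at least one call is valid, and it succeeds by induction.

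The recursion has depth at most $d$. Whether or not its input is valid, each call takes polynomial time and makes polynomially many further calls, on data of polynomial size.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first show that a familiar property of zeros of copositive matrices survives in the relaxation.

\begin{lemma}\label{lem:first}
If $M\in\MC$, $X\in\MC^*$ and $\ip MX=0$, then $MX\one\ge0$.
\end{lemma}
\begin{proof}
Write $X=X_L$ with $L\in\MM$, and write $f_M$ as a sum of allowed terms $x^\beta s^2$. Since $L(f_M)=0$, the functional $L$ vanishes on each term. By the Cauchy--Schwarz inequality, $L(x^\beta ss')=0$ for every form $s'$ of the same degree as $s$. The derivation $T=e(x)\,\partial/\partial x_i$ preserves degrees, and $Tx^\beta$ has nonnegative coefficients. Hence
\[
L\big(T(x^\beta s^2)\big)=L\big((Tx^\beta)s^2\big)+2L(x^\beta s\,Ts)\ge0 .
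\]
Since $Tf_M=rf_M+2e^{r+1}(Mx)_i$, we obtain $0\le L(Tf_M)=2(MX\one)_i$.
\end{proof}

Let $B:\R^d\to\MS^n$ be linear, and let $\ell$ be a list of one or two linear forms on $\R^d$. For a cone $\mathcal P\subseteq\MS^n$, put
\[
S(\mathcal P)=\{w\in\R^d:B(w)\in\mathcal P,\ \ell_j(w)>0\text{ for all }j\}.
\]
We say that a matrix $X$ \emph{induces} the following linear forms in $w$:
\begin{itemize}
\item[(a)] $\ip JX\,\ell_j(w)$, for each $j$;
\item[(b)] $\ip{B(w)}X$;
\item[(c)] $(B(w)X\one)_i$, for each $i\le n$, provided that $\ip{B(w')}X=0$ for all $w'\in\R^d$.
\end{itemize}
Counting the choice of $j$ or $i$, there are at most $n+3$ \emph{types} of induced forms. By Lemma~\ref{lem:first}, every form induced by a matrix in $\MC^*$ is nonnegative on $S(\MC)$.

\begin{lemma}\label{lem:flat}
Suppose that no $\ell_j$ is the zero form and that $S(\COP_n)=\emptyset$. Then there are forms $c_0,\dots,c_d$, each induced by a completely positive matrix, with $c_0\ne0$ and $c_0+\dots+c_d=0$.
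\end{lemma}
\begin{proof}
For nonempty $I\subseteq\{1,\dots,n\}$, let $\Delta^I$ be the set of $x\ge0$ with $e(x)=1$ and support in $I$. Call $I$ \emph{singular} if some $z\in\Delta^I$ satisfies $z^TB(w)z=0$ for all $w$. In that case, fix one such point $z_I$. Let $\mathcal G$ consist of
\begin{itemize}
\item the forms $\ell_j$;
\item the forms $x^TB(w)x$, for $x\in\Delta^I$ with $I$ not singular;
\item the nonzero forms among $(B(w)z_I)_i$, for $I$ singular and $i\in I$.
\end{itemize}
The set $\mathcal G$ is compact and does not contain $0$. Every nonnegative multiple of a member of $\mathcal G$ is induced by a completely positive matrix. For the last kind, this uses $z_Iz_I^T\one=z_I$.

Suppose that $0\notin\conv\mathcal G$. Then all forms in $\mathcal G$ are positive at some point $w$. We show by induction on the size of its support $I$ that every $x\ge0$ satisfies $x^TB(w)x\ge0$. This is clear if $I$ is empty or not singular. Otherwise, write $x=x'+tz_I$, where $t>0$ and $x'\ge0$ has support strictly inside $I$. Then
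\[
x^TB(w)x=x'^TB(w)x'+2t\,x'^TB(w)z_I\ \ge\ x'^TB(w)x'\ \ge\ 0 .
\]
So $w\in S(\COP_n)$, a contradiction. Hence $0\in\conv\mathcal G$, and Carath\'eodory's theorem gives the required forms.
\end{proof}

\begin{thm}\label{thm:test}
Fix $d$. Given $B$ and $\ell$ over a real number field, and a level $r$, one can correctly make one of the two assertions
\[
S(\COP_n)\ne\emptyset,\qquad S(\MC)=\emptyset
\]
in time polynomial in $N$ and the size of the data.
\end{thm}
\begin{proof}
We use induction on $d$. If some $\ell_j$ is the zero form, assert $S(\MC)=\emptyset$. This covers $d=0$.

Otherwise, consider each choice of types for $c_0,\dots,c_d$, of a coordinate $l$ and of a sign. Form the linear system in the inducing matrices $X_0,\dots,X_d$ that consists of the identity $c_0+\dots+c_d=0$, the provisos in (c) for the forms of that kind, and the condition that the $l$-th coefficient of $c_0$ equals $\pm1$. There are polynomially many such systems, each with $O(d^2)$ equations. Apply Theorem~\ref{thm:solve} to each.

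If every run reports that there is no completely positive solution, assert $S(\COP_n)\ne\emptyset$. This is correct, because the forms of Lemma~\ref{lem:flat} would solve one of the systems after scaling.

Otherwise, we obtain forms $c_0\ne0,c_1,\dots,c_d$ over a real number field, induced by matrices in $\MC^*$. They are nonnegative on $S(\MC)$ and sum to zero. So $S(\MC)$ lies in the hyperplane $\ker c_0$. Restrict $B$ and $\ell$ to this hyperplane and apply the algorithm for $d-1$. Either assertion about the restricted system implies the same assertion about the original one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a real algebraic number $t$, apply Theorem~\ref{thm:test} with $w=(y_0,y)$ and
\[
B(w)=\sum_{i=1}^my_iA_i-y_0C,\qquad \ell_1(w)=y_0,\qquad \ell_2(w)=ty_0-b^Ty .
\]
For $t=+\infty$, omit $\ell_2$. This gives a polynomial-time \emph{test at $t$}, which correctly asserts $p^*<t$ or $p_\MC\ge t$.

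By Lemma~\ref{lem:quad}(2), applied to the standard simplex, the feasible set of \eqref{CP} has complexity $\poly(\tau)$. So if $p^*$ is finite, the set $\{p^*\}$ has complexity at most $\sigma=\poly(\tau)$, and $|p^*|<R:=2^{\sigma+2}$.

If the test at $+\infty$ asserts $p_\MC=+\infty$, output $+\infty$. If the test at $-R$ asserts $p^*<-R$, then $p^*=-\infty$, and we output $-\infty$. In the remaining case, $p_\MC\ge-R$ and $p^*<R$. Bisection then gives rationals $t_0<t_1$ with
\[
p_\MC\ge t_0,\qquad p^*<t_1,\qquad t_1-t_0\le2^{-\kappa_1(\sigma)} .
\]
Apply Lemma~\ref{lem:round} to $t_0$, and run the test at each listed number. Let $v$ be the largest among $t_0$ and those listed $t$ for which the test asserts $p_\MC\ge t$. Then $v\le p_\MC$.

If $p^*\le t_0$, then $p^*\le v$. If $p^*>t_0$, then $p^*$ is on the list. The test at $p^*$ cannot assert $p^*<p^*$, so again $p^*\le v$.
\end{proof}

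\section{Application to quadratic programs and the chromatic number}\label{sec:app}

The copositive formulations of standard quadratic programs and of their reciprocals have one variable. For reciprocals, \cite[Thm.~5.2]{PSVM25} assumes that the defining matrix lies well inside $\SPN_n$. Theorem~\ref{thm:main} gives a valid bound at least as good as the level-$r$ bound for every rational matrix. The next two applications are maximization problems, so the inequalities of the theorem are reversed.

\subsection{Chromatic number of a graph}
Let $G$ have $\nu$ vertices, and let $H_t$ be the adjacency matrix of the Cartesian product of $G$ with $K_t$. Gvozdenovi\'c \& Laurent~\cite{GL08} proved that
\[
\chi(G)=\max\Big\{y:\ \bigoplus_{t=1}^{\nu}\Big(\frac{t-y}{\nu^2}J+z\big(\nu(I+H_t)-J\big)\Big)\text{ is copositive}\Big\}.
\]
Since (PBOS) is unclear here, \cite[\S6]{PSVM25} adds box constraints before relaxing, which can only weaken the bound. The program has two variables. So Theorem~\ref{thm:main} computes, in polynomial time for fixed $r$, a lower bound on $\chi(G)$ that is at least the level-$r$ bound of the unmodified program.

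\subsection{Mixed-binary quadratic programs}
Many variables can often be merged into one, an idea used in~\cite{AKK14}.

\begin{obs}\label{obs:merge}
Suppose that $b_i=0$ and $A_i\in\SPN_n$ for all $i\in I$. Replacing these variables by a single one, with matrix $\sum_{i\in I}A_i$, changes neither $p^*$ nor $p_\MC$. Indeed, raising each $y_i$, $i\in I$, to their maximum preserves feasibility and the objective value.
\end{obs}

Consider minimizing $x^TQx$ over $x=(x_0,x_1,\dots)\ge0$, subject to $x_0=1$, linear equations $a_i^Tx=0$, and conditions $x_jx_l=0$ for $(j,l)\in\mathcal E$. A binary variable $x_j$ is modeled by $x_j+x_l=x_0$ and $x_jx_l=0$. With $E_{jl}$ the matrix units, the associated copositive lower bound (cf.~\cite{Bur09,AKK14}) is
\[
\sup\Big\{\lambda:\ Q-\lambda E_{00}+\sum_i\mu_ia_ia_i^T+\sum_{(j,l)\in\mathcal E}\mu_{jl}(E_{jl}+E_{lj})\text{ is copositive}\Big\}.
\]
By Observation~\ref{obs:merge}, this is a program with two variables. So Theorem~\ref{thm:main} applies for any number of constraints, whether or not the feasible region is bounded.

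\section{Proofs of Theorems~\ref{thm:value} and~\ref{thm:mixed}}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $y$ and $X$ satisfy \eqref{eq:pair}, and put
\[
v_R=\max\Big\{\ip C{X_L}-R\sum_i|\ip{A_i}{X_L}-b_i|:\ L\in\MM,\ L(e^k)\le R\Big\}.
\]
Clearly $v_R\ge\ip CX$. For every $L\in\MM$,
\[
0\le\ip{M(y)}{X_L}\le b^Ty+R\sum_i|\ip{A_i}{X_L}-b_i|-\ip C{X_L},
\]
so $v_R\le b^Ty$. By weak duality, $p_\MC$ also lies between $\ip CX$ and $b^Ty$. Hence $|v_R-p_\MC|\le\ep/2$.

The region defining $v_R$ has a polynomial-time membership test, and it lies in $[0,R]^N$ by \eqref{eq:mass}. To find a ball inside it, consider $L_0(x^\alpha)=\alpha!$, which is integration against $\exp(-e(x))$ over $\R^n_+$. Its blocks are positive definite integer matrices of norm at most $Nk!$. Their determinants are at least $1$, so their eigenvalues are at least $(Nk!)^{-N}$. Thus the region contains a ball of radius $2^{-\poly(N)}$ around $L_0/(2L_0(e^k))$. A concave function can be maximized over such a centered convex body in oracle-polynomial time \cite[Thm.~4.3.13]{GLS88}. This gives $v_R$ to within $\ep/2$ in the stated time.

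Now assume the hypotheses of Theorem~\ref{thm:old}, with optimal solution $y^*$, and put $\delta=\lambda_{\min}(P)/n$. Then $M(\bar y)-\delta J\in\SPN_n\subseteq\MC$, so $M(\bar y)\in\operatorname{int}\MC$. By conic duality, \eqref{D} has a feasible solution $X$ with $\ip CX=b^Ty^*$. It satisfies
\[
\delta\ip JX\le\ip{M(\bar y)}X=b^T(\bar y-y^*)\le2^{\poly(n)}.
\]
So $y^*$ and $X$ satisfy \eqref{eq:pair} with $R=2^{\poly(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
We may assume that $d\le m$ and that $\ep$ is a power of $2$. Write $y=(z,u)$ with $z\in\R^d$, and put $\delta=\ep/\big(2+2R^2(1+\|b\|_1)\big)$. For rational $t\in[-R,R]$, we give a test that correctly asserts $p^*\le t+\ep/2$ or $p_{\MC,R}\ge t$. Bisection on $[-R,R]$ then proves the theorem.

For rational $u$, consider the following system in a matrix $X$ and a scalar $\lambda\ge0$:
\begin{gather*}
\ip JX+\lambda=1,\qquad \ip{A_i}X=\lambda b_i\quad(i\le d),\\
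g(u):=\ip{M(0,u)}X+\lambda\big(t-b^T(0,u)\big)\le-\delta .
\end{gather*}
Represent $\lambda$ and the slack of the inequality as $\ip J{X'}$ and $\ip J{X''}$ for two further matrices. Then Theorem~\ref{thm:solve} applies. We use it as the oracle in Lemma~\ref{lem:cut}: return the affine function $g$ if a solution is found, and stop otherwise. The first equation bounds $\nabla g$ by $2^{\poly(\tau)}$.

If $y'=(z',u')$ is feasible for \eqref{P} and $b^Ty'\le t$, then every returned function satisfies
\[
g(u')=\ip{M(y')}X+\lambda(t-b^Ty')\ge0 .
\]
So if the oracle never stops, $p_{\MC,R}\ge t$.

Suppose it stops at $u$. Apply the minimax theorem to $\ip{M(z,u)}X+\lambda(t-b^T(z,u))$, where $z\in\R^d$ and $(X,\lambda)$ ranges over the compact convex set given by $X\in\COP_n^*$, $\lambda\ge0$ and $\ip JX+\lambda=1$. As the system has no completely positive solution, there is a $z$ for which this function is at least $-\delta$ on the whole set. So $y=(z,u)$ satisfies $M(y)+\delta J\in\COP_n$ and $b^Ty\le t+\delta$. The point $(y+\delta R\bar y)/(1+\delta R)$ is then feasible for \eqref{CP}. Its value is at most $t+\delta+\delta R(|t|+R\|b\|_1)\le t+\ep/2$.
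\end{proof}

\section{Examples of pathological copositive programs}\label{sec:ex}

The first example uses a theorem of Grigoriev~\cite{Gri01}; see also \cite[App.~C]{LPWY16}. On polynomials in $w_1,\dots,w_\nu$ modulo $w_i^2=w_i$, define the linear functional
\[
G_t\Big(\prod_{i\in I}w_i\Big)=\prod_{l=0}^{|I|-1}\frac{t-l}{\nu-l}.
\]
It vanishes on $(\sum_iw_i-t)g$ when $\deg g<\nu$. If $h\le\nu/2$ is an integer and $h-1<t<\nu-h+1$, then $G_t(g^2)\ge0$ whenever $\deg g\le h$.

\begin{ex}\label{ex:two}
Let $r\ge0$ and $s\ge1$, and put $k=r+2$ and $\nu=6k$. We use $n=1+2s\nu^2$ coordinates: $x_0$, $x^a_{j,i}$ and $x^{aa'}_{j,ii'}$, where $j\le s$, the indices $i$ and $i'$ are at most $\nu$, $i<i'$, and $a,a'\in\{0,1\}$. In terms of Boolean variables $w_{j,i}$, they stand for the constant $1$, the indicator of $w_{j,i}=a$, and the indicator of $(w_{j,i},w_{j,i'})=(a,a')$. Define the linear forms
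\[
\xi_j=\sum_ix^1_{j,i}-3kx_0,\qquad
\zeta_j=(1-6k)\sum_ix^1_{j,i}+2\sum_{i<i'}x^{11}_{j,ii'}+9k^2x_0 .
\]
Under this interpretation, $\zeta_j=\xi_j^2$. With $\xi_0=0$, consider the linear forms
\begin{equation}\label{eq:rel}
\begin{gathered}
x_0-x^0_{j,i}-x^1_{j,i},\qquad \zeta_j-\xi_{j-1},\\
x^a_{j,i}-x^{a0}_{j,ii'}-x^{a1}_{j,ii'},\qquad x^a_{j,i'}-x^{0a}_{j,ii'}-x^{1a}_{j,ii'} .
\end{gathered}
\end{equation}
Let $x^TAx$ be the sum of their squares and of all products of two distinct members of a quadruple $(x^{aa'}_{j,ii'})_{a,a'}$. Let $x^TCx=x_0\xi_s$. Our program is
\[
p^*=\inf\{\lambda:\lambda J+\mu A-C\in\COP_n\}.
\]
It satisfies (intSPN), with $\mu=0$, $\lambda=1+\max|C_{ij}|$ and $P=I$.

We claim that $p^*=p_\MC=0$. A Boolean point with all $\xi_j=0$ shows that $p^*\ge0$. Conversely, let $X\in\SPN_n^*$ satisfy $\ip AX=0$, and view the coordinates as Gram vectors of $X$. The forms \eqref{eq:rel} vanish on these vectors, and each quadruple is orthogonal. Expanding gives $\|\xi_j\|^2=\ip{x_0}{\zeta_j}=\ip{x_0}{\xi_{j-1}}$. So all $\xi_j$ vanish, and $\ip CX=0$. By conic duality, the bound obtained from $\SPN_n$ is $0$, which proves the claim.

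Now put $\eta_j=2^{-2^{s-j}}$, so that $\eta_j^2=\eta_{j-1}$. Define $L$ by substituting the indicators for the coordinates and applying $\bigotimes_jG_{3k+\eta_j}$. Each term \eqref{eq:gen} becomes the square of a polynomial of degree at most $2k$, since products of indicators are idempotent. Tensor products of positive semidefinite forms are positive semidefinite, so $L\in\MM$. Under $L$, the forms $\xi_j$ and $\zeta_j$ act as the constants $\eta_j$ and $\eta_j^2$, and $e(x)$ is a constant $E\le n$. Of the terms of $x^TAx$, only $\zeta_1^2$ contributes. So every feasible point of \eqref{P} satisfies
\[
0\le E^{-r}\ip{\lambda J+\mu A-C}{X_L}=\lambda E^2+\mu\,2^{-2^{s+1}}-\tfrac12 .
\]
Thus $\lambda\le1/(4n^2)$ forces $\mu\ge2^{2^{s+1}-2}$, which is doubly exponential in $n$ for fixed $r$. Theorem~\ref{thm:main} nevertheless returns $p_\MC$ exactly.
\end{ex}

\begin{ex}\label{ex:many}
Let $V_0,\dots,V_\nu$ be the $\nu\times\nu$ matrices obtained by deleting one column from $(I\mid-\one)$, and put $\Phi(S)=\bigoplus_jV_j^TSV_j$. The cones $V_j\R^\nu_+$ cover $\R^\nu$. So $\Phi(S)$ is copositive if and only if $S\succeq0$, and in that case $\Phi(S)\succeq0$. Given rational $B_1,\dots,B_m\in\MS^\nu$, consider
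\[
p^*=\inf\Big\{t:\ \Phi\Big(\sum_iy_iB_i+(t-1)I\Big)\oplus(t)\text{ is copositive}\Big\}.
\]
Every level is tight, and $(y,t)=(0,2)$ gives (intSPN). The value is $0$ if some combination $\sum_iy_iB_i$ is positive definite, and $1$ otherwise. So any number between $p^*$ and $p_\MC$ decides strict semidefinite feasibility, for which no polynomial-time algorithm is known.
\end{ex}

\begin{ex}\label{ex:weak}
Minimize $y_1$ subject to $\left(\begin{smallmatrix}y_1&-1\\-1&y_2\end{smallmatrix}\right)\oplus(0)\in\COP_3$. At every level the value is $0$, it is not attained, and there is no strictly feasible point. Yet $y=(\ep/2,2/\ep)$ and $X=E_{11}$ satisfy \eqref{eq:pair} with $R=\lceil2/\ep\rceil$.
\end{ex}

\begin{thebibliography}{PSVM25}

\bibitem[AB04]{AB04} A.~Atserias and M.~L.~Bonet. On the automatizability of resolution and related propositional proof systems. \emph{Inform. and Comput.} 189, 2004.

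\bibitem[AKK14]{AKK14} N.~Arima, S.~Kim and M.~Kojima. Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. \emph{Pac. J. Optim.} 10, 2014.

\bibitem[BMV25]{BMV25} A.~Bortolotti, M.~Mastrolilli and L.~F.~Vargas. On the degree automatability of sum-of-squares proofs. arXiv:2504.17756, 2025.

\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

\bibitem[Bur09]{Bur09} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.} 120, 2009.

\bibitem[BW81]{BW81} J.~Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.

\bibitem[CHL70]{CHL70} R.~W.~Cottle, G.~J.~Habetler and C.~E.~Lemke. On classes of copositive matrices. \emph{Linear Algebra Appl.} 3, 1970.

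\bibitem[dKP02]{dKP02} E.~de~Klerk and D.~V.~Pasechnik. Approximation of the stability number of a graph via copositive programming. \emph{SIAM J. Optim.} 12, 2002.

\bibitem[GL08]{GL08} N.~Gvozdenovi\'c and M.~Laurent. The operator $\Psi$ for the chromatic number of a graph. \emph{SIAM J. Optim.} 19, 2008.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GMV26]{GMV26} N.~G\"artner, V.~Magron and F.~Vallentin. Sums of squares in polynomial time. arXiv:2606.25118, 2026.

\bibitem[GPS23]{GPS23} S.~Gribling, S.~Polak and L.~Slot. A note on the computational complexity of the moment-SOS hierarchy for polynomial optimization. arXiv:2305.14944, 2023.

\bibitem[Gri01]{Gri01} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.

\bibitem[KLL88]{KLL88} R.~Kannan, A.~K.~Lenstra and L.~Lov\'asz. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. \emph{Math. Comp.} 50, 1988.

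\bibitem[Len92]{Len92} H.~W.~Lenstra, Jr. Algorithms in algebraic number theory. \emph{Bull. Amer. Math. Soc.} 26, 1992.

\bibitem[LLL82]{LLL82} A.~K.~Lenstra, H.~W.~Lenstra, Jr. and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.

\bibitem[LPWY16]{LPWY16} T.~Lee, A.~Prakash, R.~de~Wolf and H.~Yuen. On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311, 2016.

\bibitem[O'D17]{OD17} R.~O'Donnell. SOS is not obviously automatizable, even approximately. \emph{Proc. ITCS}, 2017.

\bibitem[Par00]{Par00} P.~A.~Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.

\bibitem[PK97]{PK97} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.} 10, 1997.

\bibitem[PSVM25]{PSVM25} M.~Palomba, L.~Slot, L.~F.~Vargas and M.~Mastrolilli. Computational complexity of sum-of-squares bounds for copositive programs. arXiv:2501.03698, 2025.

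\bibitem[PVZ07]{PVZ07} J.~Pe\~na, J.~Vera and L.~F.~Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.

\bibitem[RW17]{RW17} P.~Raghavendra and B.~Weitz. On the bit complexity of sum-of-squares proofs. arXiv:1702.05139, 2017.

\bibitem[Vav90]{Vav90} S.~A.~Vavasis. Quadratic programming is in NP. \emph{Inform. Process. Lett.} 36, 1990.

\bibitem[ZVP06]{ZVP06} L.~F.~Zuluaga, J.~Vera and J.~Pe\~na. LMI approximations for cones of positive semidefinite forms. \emph{SIAM J. Optim.} 16, 2006.

\end{thebibliography}

\end{document}
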